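# Strong patterns in fully visible Boltzmann machines: recall ends at two random patterns per neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network can retrieve a pattern at any load if the pattern has been stored often enough. We show that a Boltzmann machine behaves differently. The machine has $N$ binary neurons, with no hidden units or biases. It is trained by exact maximum likelihood on $\alpha N$ unbiased random patterns, $\alpha>1$, together with strong (repeated) patterns that form a small fraction $\varepsilon$ of the training sequence. We study recall in its equilibrium distribution.

For $\alpha\ge2$, any fixed positive overlap with any given pattern has exponentially small probability once $\varepsilon$ is small, whatever the strong patterns and their degrees. For $1<\alpha<2$ and $o(N)$ random strong patterns, we find the exact law of recall in the limit $N\to\infty$ followed by $\varepsilon\to0$. The machine emits the strong patterns with an explicit overlap $m_*(\alpha)\in(0,1)$, at $1/m_*^2$ times their frequencies in the data. The proof rests on a rigorous mean field theory of the trained machine.

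## 1 Introduction: Multiply presented patterns in Boltzmann machines

The Hopfield network [15] stores patterns by the Hebbian rule. The fully visible Boltzmann machine [1] is the same stochastic network with couplings chosen to maximise the likelihood of the patterns. A pattern presented $d$ times is called *strong*, of *degree* $d$ [10].

Edalat [9] argued from the mean field equations that a Hebbian network retrieves such a pattern among order $d^2N$ random ones; see also [18]. Thus enough repetition overcomes any load. He closed by asking what happens with several strong patterns, and what happens in Boltzmann machines. The second question also bears on generative models, which tend to reproduce duplicated training data [16].

For Hebbian couplings the free energy is now known rigorously [2]. The couplings of a Boltzmann machine, however, are defined only implicitly. Linear response theory approximates them by minus the inverse of the sample covariance [17]. Bachschmid-Romano and Opper [3] studied this estimator by the replica and cavity methods and suggested that it may be equivalent to maximum likelihood. The approximation fails when there are several thermodynamic states [20], which is precisely the situation of recall. Solvable theories are available for spherical spins [24], but the threshold found here comes from the entropy of binary ones.

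Suppose there are $p$ presentations in all. Training forces the mean square overlap with a pattern of degree $d$ to be at least $d/p$. The machine can meet this constraint with many samples that resemble the pattern faintly, or with a few that resemble it closely. Only the latter is recall.

When the strong patterns are a small fraction of the data, we show that the choice is made at load exactly $\alpha=2$.

- For $\alpha\ge2$ nothing is recalled, even if the strong patterns are chosen after seeing the others (Theorem 5.1).
- For $1<\alpha<2$, random strong patterns are recalled with overlap $m_*(\alpha)$ and probability $d/(pm_*^2)$ (Theorem 6.1). There may be any number $o(N)$ of them, with unequal degrees. Their total share of the data is held fixed as $N\to\infty$ and then sent to zero.

For $\alpha<1$ the problem is degenerate. The span of the random patterns contains no sign vectors other than the patterns and their negatives [21], so matching second moments forces exact memorisation. Our threshold has the same value as Gardner's perceptron capacity [13], but it arises from a different calculation.

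Several ideas in the proof are borrowed. The free energy has the form predicted by Parisi and Potters [22] for orthogonally invariant couplings, for which the second moment method was used in [6]. Uniformity in the magnetisation comes from Subag's device of many nearly orthogonal copies [8]. We decompose measures as in [11, 12], and compare signs with Gaussian variables in the spirit of [14].

We use standard inequalities from [5, 7] and the following facts about random matrices. A scalar next to a matrix means that multiple of the identity.

**Theorem 1.1** ([4, 19, 25]) *Let $X$ be an $n\times N$ matrix of independent uniform signs, with $n/N\to\alpha>1$, and let $C=X^TX/n$. There are $\lambda,\delta_0>0$ such that, for each $\eta>0$ and large $N$, with probability at least $1-e^{-c(\eta)N}$:*

*(i) $2\lambda\preceq C\preceq5$;*

*(ii) $|N^{-1}\log\det C+1+(\alpha-1)\log(1-1/\alpha)|\le\eta$;*

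*(iii) every principal submatrix of $C-1$ of size at most $\delta_0N$ has norm at most $\lambda/4$.* □

## 2 Mean field theory

The *simple patterns* $\xi^1,\dots,\xi^n$ are the rows of $X$. The strong patterns $\zeta^\nu\in\{\pm1\}^N$ have degrees $d_\nu$. We put $p=n+\sum d_\nu$ and $\varepsilon=\sum d_\nu/p$.

For a symmetric matrix $J$ with zero diagonal, let $P_J(\sigma)=e^{\sigma\cdot J\sigma/2}/Z(J)$ on $\{\pm1\}^N$. The losses on the simple patterns and on all the data are
$$L(J)=-\frac1n\sum_\mu\log P_J(\xi^\mu)=\log Z(J)-\tfrac12\operatorname{tr}JC,$$
$$L_*(J)=(1-\varepsilon)L(J)-\sum_\nu\frac{d_\nu}p\log P_J(\zeta^\nu).$$
The *trained machine* is $P_*=P_{J_*}$, where $J_*$ minimises the strictly convex function $L_*$. Existence is checked in Section 4. Stationarity gives
$$\mathrm E_*\sigma\sigma^T=(1-\varepsilon)C+\sum_\nu\frac{d_\nu}p\zeta^\nu(\zeta^\nu)^T,\qquad H(P_*)=L_*(J_*),\tag1$$
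where $H$ is the entropy. We compare $J_*$ with $J_0$, the off-diagonal part of $-C^{-1}$, and write $P_0=P_{J_0}$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,K$ depend only on $\alpha$ unless stated otherwise. "Whp" means with probability tending to one. A bound that holds whp for every fixed tolerance $\eta N$ also holds whp with a deterministic error $o(N)$. All such errors are uniform in the vectors and matrices quantified over.

For $u\ge0$ let
$$G(u)=\tfrac12\max_{v>0}\big[\alpha(1-v)+(\alpha-1)\log v-u/v\big].\tag2$$
This function is convex, decreasing and Lipschitz, with $G(1)=-\frac12$. Moreover $r=-2G'$ is the positive root of
$$ur^2+(\alpha-1)r=\alpha.\tag3$$
Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. For $m\in[-1,1]^N$, with $q=|m|^2/N$, the *mean field free energy* is
$$F(m)=-\sum_iI(m_i)+N[G(1-q)-G(1)]-\tfrac12m\cdot C^{-1}m .$$
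Since $I(\sqrt y)$ is convex in $y$,
$$F(m)+\tfrac12m\cdot C^{-1}m\le Ng(q),\qquad g(y):=G(1-y)-G(1)-I(\sqrt y),\tag4$$
with equality when all $|m_i|$ are equal. We have $g(0)=0$ and
$$2g'(y)=r(1-y)-A(y),\qquad A(y):=\frac{\operatorname{artanh}\sqrt y}{\sqrt y}=\sum_{j\ge0}\frac{y^j}{2j+1}.$$
In particular $g(y)=\frac14\big(\frac1{\alpha+1}-\frac13\big)y^2+O(y^3)$. The leading coefficient changes sign at $\alpha=2$, and this turns out to decide the global behaviour.

**Lemma 2.1** *If $\alpha\ge2$, then $g$ is strictly decreasing on $[0,1]$. If $1<\alpha<2$, then $g(y)/y$ has a unique maximiser $y_*\in(0,1)$, and $\kappa:=g(y_*)/y_*>0$.*

*Proof.* With $y=\tanh^2t$ we have the Wilker-type inequality
$$\big[(1-y)A^2+A-2\big]\sinh^2t=\sum_{j\ge3}\Big(\frac j2-1\Big)\frac{(2t)^{2j}}{(2j)!}>0.$$
As $A\ge1$, for $\alpha\ge2$ this gives $(1-y)A^2+(\alpha-1)A>\alpha$. Hence $A(y)>r(1-y)$ by (3).

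Now let $\alpha<2$ and $u_0=(\alpha-1)^2/4\alpha$. Solving (3) gives
$$r(u)=\frac{\sqrt\alpha}{\sqrt{u_0}+\sqrt{u_0+u}}=\int_{u_0}^\infty\frac{\sqrt{\alpha(s-u_0)}}{\pi s(s+u)}\,ds.\tag5$$
So $2g'(y)=\sum a_jy^j$, where
$$a_j=\int_0^\infty(1+s)^{-j-1}\Big[\frac{\sqrt{\alpha(s-u_0)_+}}{\pi s}-\frac1{2\sqrt{1+s}}\Big]ds .$$
The bracket is negative up to $u_0$, and afterwards has the sign of the quadratic $4\alpha(s-u_0)(1+s)-\pi^2s^2$. By the rule of signs for Laplace integrals [23], $a_j$ has at most two zeros as a function of real $j>-\frac12$.

We have $a_0=0$, $a_1>0$, and $a_j<0$ for large $j$. Thus $(a_j)_{j\ge1}$ changes sign once, and $(g(y)/y)'$ has at most one zero in $(0,1)$. This derivative is positive at $0$ and tends to $-\infty$ at $1$. □

We put $m_*=\sqrt{y_*}$, and $m_*=0$ for $\alpha\ge2$. The second moment method will need bounds on
$$D_u(\rho)=G(u+\rho)+G(u-\rho)-2G(u),\qquad|\rho|\le u .$$

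**Lemma 2.2** *(a) For all $\alpha>1$, $D_1(\rho)\le I(\rho)-0.03\rho^2$.*

*(b) For $1<\alpha<2$ and $u=1-y_*$, $D_u(\rho)\le(1-c)\rho^2/2u$.*

*Proof.* (a) By (3), $r(u)$ lies between $1$ and $u^{-1/2}$. Hence
$$D_1(\rho)\le2-\sqrt{1+\rho}-\sqrt{1-\rho}\le\rho^2/4+(7/4-\sqrt2)\rho^4,$$
since the middle expression has nonnegative Taylor coefficients. Compare this with $I(\rho)\ge\rho^2/2+\rho^4/12+\rho^6/30$.

(b) By (5), $r$ is convex and $D_u$ has nonnegative Taylor coefficients. So it suffices to show that $2D_u(u)/u<1$.

Let $\bar r$ be the mean of $r$ on $[0,u]$, and $\bar A$ the mean of $A$ on $[y_*,1]$. Convexity of $r$ gives $2D_u(u)/u\le2(\bar r-r(u))$. Optimality of $y_*$ gives $g(1)-g(y_*)\le\kappa u=ug'(y_*)$, that is,
$$\bar r-r(u)\le\bar A-A(y_*)=\frac1u\int_{y_*}^1(1-y)A'(y)\,dy .$$
This is less than $\frac12$, because the series for $A$ shows that $A'(y)<1/(2(1-y))$. □

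## 3 Validity of the mean field free energy

We now show that $F$ describes $P_0$ simultaneously for all small $m$, and gives an upper bound for all $m$. Uniformity matters because training may select directions that depend on $X$. Put
$$w_\eta(x)=\det(C+\eta)^{-1/2}e^{-x\cdot(C+\eta)^{-1}x/2},\qquad w=w_0.$$
For vectors $x^1,\dots,x^k$, let $R=(x^\ell\cdot x^{\ell'}/N)$ be their Gram matrix.

**Lemma 3.1** *If $\eta=\eta_N\to0$ slowly enough, then for fixed $k$ and deterministic vectors with $|x^\ell|^2\le5N$,*
$$\mathrm E\prod_\ell w_\eta(x^\ell)\le\exp\big(N\operatorname{tr}G(R)+o(N)\big).$$
*For $k=1$ and $x\in[-2,2]^N$ the reverse inequality also holds.*

*Proof.* First fix $\eta$. Let $\phi_W(z)=(\det W)^{-1/2}e^{-z\cdot W^{-1}z/2}$ on $\mathbb R^k$, and let $a_1,\dots,a_n$ be independent standard Gaussian vectors in $\mathbb R^k$. With $x_i=(x_i^\ell)_\ell$,
$$\prod_\ell w_\eta(x^\ell)=\mathrm E_a\prod_i\phi_\eta\Big(x_i-n^{-1/2}\sum_\mu\xi_i^\mu a_\mu\Big).$$
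Given $a$, the factors are independent. Let $U=n^{-1}\sum a_\mu a_\mu^T$, and let $U_0$ be the part of this sum with $|a_\mu|\le\log n$. The integrand is at most $\eta^{-kN/2}$, so we may assume $\operatorname{tr}U\le K(\eta,k)$. There are then $O(n/\log^2n)$ indices with $|a_\mu|>\log n$, which we call large.

By Lindeberg replacement, averaging over the signs with small index turns $\phi_\eta$ into $\phi_{U_0+\eta}+o(1)$. For the other signs use $-z\cdot W^{-1}z/2\le t\cdot Wt/2-t\cdot z$ with $t=(U+\eta)^{-1}x_i$, and $\cosh s\le e^{s^2/2}$. The mean of the $i$th factor is then at most
$$\det(U_0+\eta)^{-1/2}e^{-x_i\cdot(U+\eta)^{-1}x_i/2}+o(1).$$
Omitting the Lindeberg step gives the same bound with prefactor $\eta^{-k/2}$ and no error term. We use that version at the $o(N)$ sites where $|x_i|$ exceeds a slowly growing threshold. The product is therefore at most
$$\det(U_0+\eta)^{-N/2}\exp\big(-\tfrac N2\operatorname{tr}R(U+\eta)^{-1}+o(N)\big).$$

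Split the integral over $a$ into $e^{o(N)}$ pieces. Each piece fixes the set of large indices and a matrix $W$, from a finite set, with $U_0+\eta/2\preceq W\preceq U_0+\eta$. On a piece, the density of $a$ is at most
$$\exp\big(\tfrac n2(k-\operatorname{tr}U+\log\det W)+o(N)\big)$$
times the Gaussian density with covariance $W$ at small indices and $n$ at large ones.

Put $U'=U+\eta\succeq W$. Since $\alpha>1$, the total exponent divided by $N$ is at most
$$\tfrac12\big[\alpha(k-\operatorname{tr}U')+(\alpha-1)\log\det U'-\operatorname{tr}RU'^{-1}\big]+\alpha k\eta/2+o(1).$$
Diagonalising $U'$ and using (2) and the convexity of $G$ bounds the first term by $\operatorname{tr}G(R)$.

For the lower bound, restrict to $\max|a_\mu|\le\log n$ and $U=v+o(1)$, where $v$ is optimal in (2) for $u=|x|^2/N$. This event has probability $e^{-n(v-1-\log v)/2+o(N)}$. On it the mean of each factor is $\phi_{v+\eta}(x_i)(1+o(1))$. Finally let $\eta\to0$ slowly. □

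Under Theorem 1.1(i), $w_{\eta_N}=we^{o(N)}$ on these vectors. Bounds obtained from Lemma 3.1 by Markov's inequality therefore apply whp to $w$.

**Lemma 3.2** *For each $\eta>0$ there are $c=c(\eta)>0$ and an event $\Omega$ of probability at least $1-e^{-cN}$ with the following property. Let $\mathcal M$ be a deterministic finite nonzero measure on $k$-tuples with $R\preceq5$, and let $f=(kN)^{-1}\log\int\prod_\ell w(x^\ell)\,d\mathcal M$. Then for some constant $\bar f$,*
$$\Pr\big(\Omega\cap\{|f-\bar f|>\eta\}\big)\le2e^{-ckN}.$$

*Proof.* Write $X=\operatorname{sign}Y$ with $Y$ standard Gaussian, and let $X'$ be $Y/\theta$ clipped to $[-1,1]$. The entries of $X-X'$ are independent and symmetric, and their sub-Gaussian norm tends to $0$ with $\theta$. So for small $\theta$, $\|X-X'\|/\sqrt n$ is arbitrarily small outside an exponentially unlikely event. Let $\Omega$ require this and the conclusions of Theorem 1.1.

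Define $f'$ by replacing $N^{-1}\log\det C$ by its limit and $C^{-1}$ by $(X'^TX'/n+\eta')^{-1}$. Choosing $\eta'$ and then $\theta$ small gives $|f-f'|\le\eta/2$ on $\Omega$.

The map $B\mapsto(B^TB+\eta')^{-1}$ is $\eta'^{-3/2}$-Lipschitz in the operator and Frobenius norms, and $\|\sum x^\ell(x^\ell)^T\|_F\le5\sqrt kN$. Thus $f'$ is $K(\eta)/\sqrt{kN}$-Lipschitz in $Y$, and Gaussian concentration applies. □

Let $\pi_m$ be the product measure with mean $m$. Write $x=\sigma-m$ and $u=1-q$. The *shell* is the set where $\big||x|^2-uN\big|\le N^{3/4}$; its $\pi_m$-measure tends to one. Let $Q_m$ be the probability measure $w(x)\pi_m/Z_m$ on the shell, with normalising constant $Z_m$.

**Lemma 3.3** *There is $q_0>0$ such that the following holds. Let $m$ be deterministic, with $q\le q_0$ or with all $|m_i|=m_*$. Then, with probability tending to one uniformly in $m$,*
$$\log Z_m=NG(u)+o(N),\qquad\mathrm E_{Q_m\otimes Q_m}e^{cN\rho^2}\le e^{o(N)},\quad\text{where }\rho=x\cdot x'/N.\tag6$$

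*Proof.* We first claim that the integral of $\exp N[D_u(|\rho|\wedge u)+c\rho^2]$ over two copies of the shell, under $\pi_m\otimes\pi_m$, is at most $e^{o(N)}$.

If all $|m_i|=m_*>0$, Hoeffding's inequality given $\sigma$ bounds the probability of $|\rho|\ge t$ by $e^{-Nt^2/2u+o(N)}$. Lemma 2.2(b) gives the claim.

Suppose instead that $q$ is small. For $t$ below a small constant, Bernstein's inequality gives the rate $0.4t^2$, whereas $D_u(t)\le0.3t^2$ because $G''(1)<\frac14$. For larger $t$, Chernoff's bound with a bounded tilt gives a rate uniformly close to $I(t)$ as $q\to0$. Also $D_u\to D_1$ uniformly, so Lemma 2.2(a) gives the claim.

With $w_{\eta_N}$ in place of $w$, Lemma 3.1 now yields
$$\mathrm EZ_m=e^{NG(u)+o(N)},\qquad\mathrm E\big[Z_m^2\,\mathrm E_{Q_m\otimes Q_m}e^{cN\rho^2}\big]\le e^{2NG(u)+o(N)}.$$
By the Paley–Zygmund inequality, $Z_m\ge\frac12\mathrm EZ_m$ with probability $e^{-o(N)}$. Lemma 3.2 with $k=1$ then shows that $\log Z_m\ge NG(u)-o(N)$ whp. Markov's inequality gives the upper bounds. □

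Since $Q_0=P_0$, the case $m=0$ gives
$$L(J_0)=N\log2+\tfrac12\log\det C+o(N).\tag7$$
For $m\in(-1,1)^N$, expanding $\log w(m+x)$ and $\log\pi_m(\sigma)$ then gives
$$\log\frac{P_0(\sigma)}{\pi_m(\sigma)}=F(m)+\big[\log w(x)-NG(1-q)\big]-x\cdot(\operatorname{artanh}m+C^{-1}m)+o(N).\tag8$$
Let $\Phi(h)=\log\mathrm E_{P_0}e^{h\cdot\sigma}$.

**Proposition 3.4** *For each $\eta>0$ the following hold whp.*

*(a) For every law $Q$ on $\{\pm1\}^N$ there is a random $m\in[-1,1]^N$ such that $\mathrm Em=\mathrm E_Q\sigma$,*
$$0\preceq\mathrm E_Q\sigma\sigma^T-\mathrm Emm^T\preceq1/\eta,\qquad-\mathrm{KL}(Q|P_0)\le\mathrm E\min\{F(m),-cq^2N\}+3\eta N .$$

*(b) $\Phi(h)\ge h\cdot m+F(m)-\eta N$ whenever $|h|\le\sqrt N$ and $q\le q_0$.*

*Proof.* We use the grid of vectors with coordinates in $\omega\mathbb Z\cap(-1,1)$, where $1/\omega$ is a large integer. It has at most $(2/\omega)^N$ points. The integer $k$ is chosen large after $\omega$.

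(a) Draw $\sigma$ from $Q$ and observe $t\sigma+B_t$, where $B$ is a Brownian motion. Let $Q'$ be the posterior, with mean $m$ and covariance $\Sigma$. The mutual information is at most $tN/2$. Comparison with the estimator $\sigma+B_t/t$ gives $\mathrm E\Sigma\preceq1/t$. Finally $\frac d{dt}\mathrm E\operatorname{tr}\Sigma=-\mathrm E\|\Sigma\|_F^2$ [11, 12]. Hence for some $t\in[\eta,2\eta]$,
$$\mathrm E\|\Sigma\|_F^2\le N/\eta,\qquad\mathrm E\,\mathrm{KL}(Q'|P_0)\le\mathrm{KL}(Q|P_0)+\eta N .$$
By (6) at $m=0$ and the Gibbs variational principle, $\mathrm{KL}(Q'|P_0)\ge cq^2N-o(N)$.

By Lemma 3.1 and a union bound, whp every grid point $m'$ satisfies
$$\int\prod_{\ell\le k}w(\sigma^\ell-m')\,e^{-N\operatorname{tr}G(R)}\,d\pi_{m'}^{\otimes k}\le(3/\omega)^N.$$
Take $m'$ nearest to $m$ and apply the variational principle to $Q'^{\otimes k}$:
$$\mathrm E_{Q'}\log w(\sigma-m')-\mathrm{KL}(Q'|\pi_{m'})\le\frac Nk\big[\mathrm E_{Q'^{\otimes k}}\operatorname{tr}G(R)+\log(3/\omega)\big].$$
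The mean of $R$ is $\succeq1-q$. Its entries have variance at most $K\|\Sigma\|_F/N$, which is $o(1)$ on average. Since $G$ is decreasing and Lipschitz, the right side is at most $NG(1-q)+N\log(3/\omega)/k$, plus an error of mean $o(N)$.

Insert this in (8) at $m'$. The mean of the linear term is $O(N\omega\log(1/\omega))$, and $F/N$ is uniformly continuous. So $-\mathrm{KL}(Q'|P_0)\le F(m)+\eta N$, up to the same error. Averaging proves (a).

(b) It suffices to treat grid points with $q\le q_0$. Let $\mathcal M$ be $\pi_m^{\otimes k}$ restricted to tuples on the shell with $|R_{\ell\ell'}|\le1/k$ for $\ell\ne\ell'$. By (6), for each $m$ we have whp $\int\prod w\,d\mathcal M\ge Z_m^k/2$.

Apply Lemma 3.2 with a tolerance much smaller than $\eta$, and take $ck>\log(3/\omega)$. Then whp
$$\int\prod_\ell w(x^\ell)\,d\mathcal M\ge e^{kN(G(u)-\eta/2)}$$
for all these grid points at once. On these tuples $|\sum_\ell x^\ell|^2\le3kN$, so the terms linear in the $x^\ell$ contribute $O_\omega(\sqrt kN)$. Restricting the sum for $e^{k\Phi(h)}$ to these tuples and using (8) proves (b). □

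## 4 Stability of the trained machine

We say that a law $Q$ is *sub-Gaussian about* $m$ if
$$\log\mathrm E_Qe^{v\cdot(\sigma-m)}\le K|v|^2+o(N)\quad\text{for all }v.$$
It is *concentrated about* $m$ if it satisfies the weaker bound
$$Q\big(v\cdot(\sigma-m)\ge tN\big)\le e^{-ct^4N+o(N)}\quad\text{for }|v|\le\sqrt N,\ t>0.$$
A vector $m$ is *attained* if $\max|m_i|\le\max(\frac12,m_*)$ and some $Q$ concentrated about $m$ has $\mathrm{KL}(Q|P_0)\le-F(m)+o(N)$.

For each fixed sign vector $\zeta$, the vector $m=m_*\zeta$ is attained whp, by $Q_m$. Indeed, two samples conditioned on the event above have mean $\rho$ at least $t^2$. So (6) and Jensen's inequality give concentration, and (8) gives the relative entropy.

**Lemma 4.1** *There are $t_1,s_0>0$ such that, for fixed $s\le s_0$ and $M$, the following hold whp.*

*(a) Every $m$ with $\max|m_i|\le t_1$ is attained.*

*(b) For every symmetric $\Theta$ with zero diagonal and $\|\Theta\|\le s$, there is a law $Q$, sub-Gaussian about $0$, with $\mathrm{KL}(Q|P_0)\le Ks^2N$ and*
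$$\big|\mathrm E_Q\,\sigma\cdot Y\sigma-\operatorname{tr}Y(C+\Theta)\big|\le Ks^2\|Y\|_*+o(N)\tag9$$
*for all symmetric $Y$ with $\|Y\|\le M$.*

*Proof.* Decrease $q_0$ if necessary. Let $\gamma(q)$ equal $G(1-q)-G(1)$ on $[0,q_0]$ and $q/2$ beyond $2q_0$, joined by a smooth cutoff, so that $|2\gamma'-1|+q|\gamma''|\le Kq_0$. Let $\hat F$ be $F$ with this modification. Then $-\nabla^2\hat F=C^{-1}+\Xi\succeq c$, where
$$\Xi=\operatorname{diag}\Big(\frac{m_i^2}{1-m_i^2}\Big)-(2\gamma'(q)-1)-\frac{4\gamma''(q)}Nmm^T .$$
Thus $\hat\Phi(h)=\max_m[h\cdot m+\hat F(m)]$ is smooth, even and convex. Its Hessian $\chi=(C^{-1}+\Xi)^{-1}$ is bounded, and its gradient $m(h)$ is odd and Lipschitz.

For a small constant $t_0$, Proposition 3.4 gives
$$\Phi(h)=\hat\Phi(h)+o(N)\qquad\text{for }|h|\le t_0\sqrt N.\tag{10}$$
For the upper bound, apply its part (a) to $Q\propto e^{h\cdot\sigma}P_0$, and note that $h\cdot m-cq^2N\le0\le\hat\Phi(h)$ when $q>q_0$. For the lower bound, apply its part (b) at $m(h)$.

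(a) Take $h=-\nabla\hat F(m)$ and $Q\propto e^{h\cdot\sigma}P_0$. By (10), the sub-Gaussian bound about $m$ holds for $|v|\le t_0\sqrt N/2$, and for larger $v$ it is trivial. Also $-\mathrm{KL}(Q|P_0)=\Phi(h)-h\cdot\mathrm E_Q\sigma=F(m)+o(N)$.

(b) For $0\prec B\preceq Ks$, let $P^B\propto e^{\sigma\cdot B\sigma/2}P_0$. With $h\sim\mathcal N(0,B)$ and $|v|\le t_0\sqrt N/2$,
$$\log\mathrm E_{P_0}e^{\sigma\cdot B\sigma/2+v\cdot\sigma}=\log\mathrm Ee^{\Phi(h+v)}=\log\mathrm Ee^{\hat\Phi(h+v)}+o(N).\tag{11}$$
Here the region $|h|>t_0\sqrt N/2$ is negligible for small $s$, because $0\le\Phi(h),\hat\Phi(h)\le\sqrt N|h|$.

Let $\langle\cdot\rangle$ denote $\mathcal N(0,B)$ reweighted by $e^{\hat\Phi}$. This law is even and $c/s$-strongly log-concave. So its Poincaré constant is $O(s)$, and odd $1$-Lipschitz functions are sub-Gaussian with variance $O(s)$. Since $\hat\Phi(h+v)\le\hat\Phi(h)+v\cdot m(h)+K|v|^2$, (11) shows that $P^B$ is sub-Gaussian about $0$.

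The gradient of $\log\mathrm Ee^{\hat\Phi(h)}$ in $B$ is $\Gamma/2$, where $\Gamma=\langle\chi+mm^T\rangle$. We expand $\Gamma$ in operator norm. Both $m$ and $\operatorname{artanh}m=h+2\gamma'(q)m-C^{-1}m$ are odd Lipschitz functions of $h$, which gives $\langle\Xi^2\rangle\preceq Ks^2$. The resolvent identity then yields
$$\langle(\chi-C)^2\rangle\preceq Ks^2,\qquad\langle\chi\rangle=C-C\langle\Xi\rangle C+O(s^2).$$
By the Poincaré inequality, $m-Ch$ has covariance $O(s^3)$. Integration by parts gives $\langle hh^T\rangle=B+B\Gamma B$. Hence $\langle mm^T\rangle=CBC+O(s^2)$, and for large $N$,
$$\Gamma=C+CBC-C\Big[\operatorname{diag}(CBC)-\frac{2\gamma''(0)}N\operatorname{tr}CBC\Big]C+O(s^2).\tag{12}$$

The left side of (11) is convex in $B$. For $B\succeq s$, comparing its values at $B$ and $B\pm s^2Y/M$ gives
$$\mathrm E_{P^B}\,\sigma\cdot Y\sigma=\operatorname{tr}Y\Gamma+O(s^2)\|Y\|_*+o(N).$$
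If $B$ is scalar then $P^B=P_0$. Using $s^2$ in place of $s$ therefore proves (9) for $P_0$ and $\Theta=0$.

Now take $Q=P^B$ with $B=K_1s+C^{-1}\Theta C^{-1}$, where $K_1$ is a large constant. Since $\Theta$ has zero diagonal, (12) at $B$ exceeds (12) at the scalar $K_1s$ by $\Theta+O(s^2)$. This proves (9). Finally,
$$\mathrm{KL}(Q|P_0)\le\tfrac12(\mathrm E_Q-\mathrm E_{P_0})\,\sigma\cdot C^{-1}\Theta C^{-1}\sigma\le Ks^2N.\qquad\square$$

Couplings that compete in the training problem may have a few very large eigenvalues. The next lemma moves a sample so as to control those directions.

**Lemma 4.2** *Let $\max|m_i|\le1-c$, and let $V$ be a subspace of dimension at most $\delta N$, with $\delta$ small. Let $x(\sigma)$ be the point of $[-1,1]^N\cap(m+V^\perp)$ nearest to $\sigma$. If $Q$ is sub-Gaussian about $m$, then*
$$\mathrm E_Q|x-\sigma|^2\le K\delta\log(1/\delta)N+o(N).$$
*If $Q$ is concentrated about $m$, the same holds with $(\delta\log(1/\delta))^{1/4}$ in place of $\delta\log(1/\delta)$.*

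*Proof.* Let $\psi(t)=\max_{0\le a\le2}(ta-a^2/2)$. Convex duality gives
$$\tfrac12|x-\sigma|^2=\sup_{z\in V}\sum_i\big[z_i(\sigma_i-m_i)-\psi(\sigma_iz_i)\big].$$
The $i$th term is affine in $\sigma_i=\pm1$. Its slope $v_i=z_i-\frac12\operatorname{sign}(z_i)\psi(|z_i|)$ is a nondecreasing function of $z_i$ with values in $[-1,1]$. Its mean under $\pi_m$ is at most $-c\psi(|z_i|)\le-c'v_i^2$. So the sum is at most $v\cdot(\sigma-m)-c'|v|^2$.

Round each $v_i$ to a multiple of $\delta$, at a cost $O(\delta N)$. The rounded vector is determined by the position of $z$ relative to at most $3N/\delta$ hyperplanes in $V$. It therefore takes at most $(3e/\delta^2)^{\delta N}$ values.

In the sub-Gaussian case, $v\cdot(\sigma-m)-c'|v|^2$ exceeds $t$ with probability at most $e^{-ct+o(N)}$ for each $v$. In the concentrated case we use the defining bound. A union bound finishes both cases. □

Suppose that $\sigma\sim Q$ is coupled to $x\in[-1,1]^N$ with $\mathrm E|x-\sigma|^2\le\beta N$. Round the coordinates of $x$ independently to signs with the same means. This preserves the mean of $x\cdot Jx$ when $J$ has zero diagonal. By Fano's inequality and the variational principle,
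$$\log Z(J)\ge H(Q)+\tfrac12\mathrm E\,x\cdot Jx-e(\beta)N,\qquad\text{where }e(\beta)\to0\text{ as }\beta\to0.\tag{13}$$

**Proposition 4.3** *Whp $\inf L\ge L(J_0)-o(N)$. For each fixed $t\in(0,1]$, whp*
$$L(J_0+\Delta)\ge L(J_0)+ct\|\Delta\|_*$$
*for every symmetric $\Delta$ with zero diagonal and $\|\Delta\|_*\ge tN$.*

*Proof.* We show that, for fixed small $s$, all $\|\Delta\|_*\le N$ and all $\Theta$ as in Lemma 4.1,
$$L(J_0+\Delta)\ge L(J_0)+\tfrac12\operatorname{tr}\Delta\Theta-Ks^2N.\tag{14}$$
This suffices. If $\|\Delta\|_*=tN$, let $\Theta$ be $s/2$ times the off-diagonal part of the matrix sign of $\Delta$, with $s$ a small multiple of $t$. Then $\operatorname{tr}\Delta\Theta=stN/2$, which gives the second claim at this norm. Convexity extends it to larger $\Delta$. Taking $\Theta=0$ and $s\to0$ then gives the first claim.

*Splitting $\Delta$.* We choose small numbers $\theta$, $\eta$, $\beta$ in this order, depending on $s$. Let $k(M)$ count the eigenvalues of $\Delta$ of modulus above $M$. We have $\int k(M)\,dM\le N$, while $\int^\infty dM/(M\log M)$ diverges. So some $M\in[3,M_1(\beta)]$ satisfies
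$$k(M)\le\frac{\beta N}{M\log M}.$$
Write $\Delta=\Delta^\flat+\Delta^\sharp$, where $\Delta^\sharp$ carries these eigenvalues, and let $\Pi$ project onto its range.

Let $S=\{i:\Pi_{ii}>\eta^4\}$. Let $\Pi_1$ be the spectral projection of the $S^c\times S^c$ block of $\Pi$ onto eigenvalues above $\eta^2$. Let $\Pi_2$ be $\Pi_1$ plus the coordinate projection onto $S$. Then
$$(\Pi_1)_{ii}\le\eta^2,\qquad\|(1-\Pi_2)\Pi\|\le\eta.\tag{15}$$
Put $V=\operatorname{ran}\Pi+\mathbb R^S$. Both $\dim V$ and $\operatorname{rank}\Pi_2$ are at most $\delta N$, where $\delta=2\beta/(\eta^4M\log M)$. Note that $M\delta\log(1/\delta)\to0$ as $\beta\to0$, uniformly in $M$.

*A vector for the large eigenvalues.* We construct a random vector $b$ with $b_i=\pm1$ on $S$ and $|b_i|\le\theta$ off $S$, such that
$$\mathrm E|b|^2\le K\delta N,\qquad\|\mathrm Ebb^T-\Pi_2(C+\Theta)\Pi_2\|\le K\eta/\theta.\tag{16}$$
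Let $Y$ be the $S\times S$ block of $C+\Theta-1$, extended by zero. By Theorem 1.1(iii), $\|Y\|\le0.3\lambda$ for small $s$. Write
$$C+\Theta=(1-\lambda)T+\lambda(1+Y/\lambda).$$
Then $T\succ0$ and its $S\times S$ block is the identity. So $T=WW^T$, where the rows of $W$ indexed by $S$ are coordinate vectors.

Let $\tau$ be a uniform sign vector. Let $\tau'$ be the vector of signs of an independent Gaussian vector on $S$ with covariance $1+\sin(\pi Y/2\lambda)$, the sine being taken entrywise. This matrix is positive because the operator norm is submultiplicative for entrywise products. The covariance of $\tau'$ is $1+Y/\lambda$ on $S$.

Set $\tilde b=\Pi_2W\tau$ with probability $1-\lambda$, and $\tilde b=\tau'+\Pi_1\tau$ otherwise. Its covariance is $\Pi_2(C+\Theta)\Pi_2$. Off $S$ it has the form $B\tau$, where $\|B\|\le K$ and the rows of $B$ have norm at most $K\eta$.

Obtain $b$ by replacing $\tilde b_i$ with $\theta\sin(\tilde b_i/\theta)$ off $S$. The odd function $f(z)=z-\theta\sin(z/\theta)$ satisfies $|f'(z)|\le|z|/\theta$ and $|f''|\le1/\theta$. For a unit vector $v$, the Efron–Stein inequality gives
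$$\mathrm E\big(v\cdot f(B\tau)\big)^2\le K\|B\|^2\max_i\mathrm Ef'((B\tau)_i)^2+K\theta^{-2}\|(B_{ij}^2)\|^2\le K\eta^2/\theta^2 .$$
The last step bounds $\|(B_{ij}^2)\|^2$ by the product of the largest row and column sums. This proves (16).

*The trial law.* Draw $\sigma$ from the law $Q$ of Lemma 4.1(b). Let $x^0$ be its projection from Lemma 4.2 with $m=0$, and put $x=(1-\theta)x^0+b$. Since $x^0$ vanishes on $S$, we have $x\in[-1,1]^N$. Since $\Pi x^0=0$, (15) and (16) give
$$\mathrm E\,x\cdot\Delta^\sharp x=\operatorname{tr}\Delta^\sharp(C+\Theta)+O(\eta/\theta)N .$$

The matrix $J^\flat=J_0+\Delta^\flat$ has $\|J^\flat\|\le KM$ and $\|J^\flat\|_*\le KN$. By (9), $\mathrm E\,\sigma\cdot|J^\flat|\sigma\le KN$. Also $\mathrm E|x-(1-\theta)\sigma|^2\le K\delta\log(1/\delta)N$. The Cauchy–Schwarz inequality therefore gives
$$\mathrm E\,x\cdot J^\flat x=\mathrm E\,\sigma\cdot J^\flat\sigma+O\big(\theta+\sqrt{M\delta\log(1/\delta)}\big)N .$$
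Our choice of parameters makes these errors, and the error in (13), smaller than $s^2N$. Combining (13) with (9) for $\Delta^\flat$, we obtain
$$\log Z(J_0+\Delta)\ge\log Z(J_0)-\mathrm{KL}(Q|P_0)+\tfrac12\operatorname{tr}\Delta(C+\Theta)-Ks^2N,$$
which gives (14). □

Since $L_*\ge(1-\varepsilon)L$, it follows that $J_*$ exists. Since $-\log P_0\le KN$, for $\varepsilon\le\frac12$ we also have
$$L(J_*)\le L(J_0)+K\varepsilon N.\tag{17}$$

A perturbation of trace norm $o(N)$ can still create a recall state, so closeness to $J_0$ does not settle our question. The following constraint is what we need.

**Corollary 4.4** *For each $\eta>0$ there is $\beta>0$ such that the following holds whp. If $L(J)\le L(J_0)+\beta N$ and $\Delta=J-J_0$, then $\|\Delta\|_*\le\eta N$, $|\log Z(J)-\log Z(J_0)|\le\eta N$, and*
$$F(m)+\tfrac12m\cdot\Delta m\le\eta N\quad\text{for every attained }m.\tag{18}$$

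*Proof.* Given $\delta>0$, Proposition 4.3 gives $\|\Delta\|_*\le\delta^2N$ for small $\beta$. The bound on $\log Z$ follows from
$$\log Z(J)-\log Z(J_0)=L(J)-L(J_0)+\tfrac12\operatorname{tr}\Delta C.$$

Let $V$ be spanned by the eigenvectors of $\Delta$ with eigenvalue of modulus above $\delta$. Then $\dim V\le\delta N$. Apply Lemma 4.2 to a law $Q$ attaining $m$. We have $x\cdot\Delta x=m\cdot\Delta m+O(\delta N)$, and $\|J_0\|\le K$. So (13) gives
$$\log Z(J)\ge\log Z(J_0)-\mathrm{KL}(Q|P_0)+\tfrac12m\cdot\Delta m-e'(\delta)N,$$
where $e'(\delta)\to0$ as $\delta\to0$. This proves (18). □

## 5 Loss of strong patterns: $\alpha\ge2$

**Theorem 5.1** *Let $\alpha\ge2$ and $0<\delta\le1$. There are $\varepsilon_0,c_0>0$ such that the following holds whp over the simple patterns. For every choice of strong patterns and degrees with $\varepsilon\le\varepsilon_0$, and every $\zeta\in\{\pm1\}^N$,*
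$$P_*\big(|\zeta\cdot\sigma|\ge\delta N\big)\le e^{-c_0N}.$$
*The same bound holds for every $P_J$ with $L(J)\le\inf L+\varepsilon_0N$.*

*Proof.* By (17), Corollary 4.4 applies in both cases, with $\eta$ as small as we wish. Write $J$ for the couplings in question.

Let $m\in[-1,1]^N$ and $t\le t_1$. By Lemma 4.1(a), $tm$ is attained. From $G(1-q)-G(1)\ge q/2$ and $I(z)\le z^2/2+z^4$ we get
$$F(tm)\ge-\tfrac12t^2m\cdot C^{-1}m-t^4N .$$
So (18) gives $\frac12m\cdot(\Delta-C^{-1})m\le(t^2+\eta/t^2)N$. Together with (4), this yields
$$F(m)+\tfrac12m\cdot\Delta m\le N\big[g(q)+t^2+\eta/t^2\big]\qquad\text{for all }m\in[-1,1]^N.\tag{19}$$

Let $Q$ be $P_J$ conditioned on $\mathcal E=\{\zeta\cdot\sigma\ge\delta N\}$. Then
$$\log P_J(\mathcal E)=-\mathrm{KL}(Q|P_0)+\tfrac12\mathrm E_Q\,\sigma\cdot\Delta\sigma-\log\frac{Z(J)}{Z(J_0)} .$$
Apply Proposition 3.4(a) with tolerance $\eta_1$. Replacing $\mathrm E_Q\,\sigma\cdot\Delta\sigma$ by $\mathrm E\,m\cdot\Delta m$ costs at most $\|\Delta\|_*/\eta_1$. By (19),
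$$N^{-1}\log P_J(\mathcal E)\le\mathrm Eg(q)+3\eta_1+t^2+\eta\,(1+t^{-2}+\eta_1^{-1}).$$

Now $\mathrm Eq\ge|\mathrm E_Q\sigma|^2/N\ge\delta^2$, so $q\ge\delta^2/2$ with probability at least $\delta^2/2$. Lemma 2.1 gives $\mathrm Eg(q)\le\frac12\delta^2g(\delta^2/2)<0$. Choose $\eta_1$ and $t$ small, and then $\eta$. The opposite tail follows by symmetry. □

## 6 Recall of strong patterns: $1<\alpha<2$

We now take the strong patterns to be uniform, independent of each other and of $X$. Their number is $n_s=o(N)$ and their degrees are deterministic. Let $\rho_\nu=\zeta^\nu\cdot\sigma/N$ be the overlaps. For $0<\delta<m_*$, the probability of recalling $\zeta^\nu$ is
$$p_\nu=P_*\big(\big||\rho_\nu|-m_*\big|\le\delta\big).$$

**Theorem 6.1** *Let $1<\alpha<2$, $0<\delta<m_*$ and $\eta>0$. There is $\varepsilon_0>0$ such that, if $\sum d_\nu/p\to\varepsilon\in(0,\varepsilon_0)$, then whp*
$$\sum_\nu\Big|p_\nu-\frac{d_\nu}{p\,m_*^2}\Big|\le\eta\varepsilon,\qquad\sum_\nu P_*\big(|\rho_\nu|\ge\delta,\ \big||\rho_\nu|-m_*\big|>\delta\big)\le\eta\varepsilon .$$

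*Proof.* We bound $H(P_*)$ from both sides. We write $o_\varepsilon(1)$ for a quantity that vanishes when $N\to\infty$ and then $\varepsilon\to0$.

*Lower bound.* By (17), Corollary 4.4 applies to $J_*$ with tolerance $o_\varepsilon(1)$. Hence
$$\operatorname{tr}J_*C=\operatorname{tr}C^{-1}-N+o_\varepsilon(1)N.$$
If $m_*\zeta$ is attained, then (18) and equality in (4) give
$$\zeta\cdot J_*\zeta=\operatorname{tr}C^{-1}+\zeta\cdot(\Delta-C^{-1})\zeta\le\operatorname{tr}C^{-1}-2\kappa N+o_\varepsilon(1)N.$$
By Markov's inequality, the patterns for which $m_*\zeta^\nu$ is not attained have total weight $\sum d_\nu/p=o(1)$ whp. For those we use $\zeta\cdot J_*\zeta\le2\log Z(J_*)\le KN$.

By (1) and Proposition 4.3,
$$\begin{aligned}H(P_*)&=L(J_*)+\tfrac12\sum_\nu\frac{d_\nu}p\big[\operatorname{tr}J_*C-\zeta^\nu\cdot J_*\zeta^\nu\big]\\&\ge L(J_0)+\varepsilon N\big(\kappa-\tfrac12-o_\varepsilon(1)\big).\end{aligned}\tag{20}$$

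*Upper bound.* Let $\Pi$ project onto the span of the strong patterns. Put $q=|\Pi\sigma|^2/N$, and let $a\in\mathbb R^{n_s}$ be a unit vector in the direction of $(\rho_\nu)$. Since $n_s=o(N)$, the Gram matrix of the strong patterns tends to the identity in norm. Hence $\rho_\nu^2=(1+o(1))qa_\nu^2$.

Let $\Lambda\to\infty$ slowly. Let $\pi$ be the average of the product measures with fields $\sum b_\nu\zeta^\nu$, as $b$ ranges over an $o(1)$-net of the ball $|b|\le\Lambda$. The net can be taken of size $e^{o(N)}$. By symmetrisation and contraction, whp
$$N^{-1}\sum_i\log\cosh\Big(\sum_\nu b_\nu\zeta_i^\nu\Big)=\mathrm E\log\cosh(b\cdot\tau)+o(1)$$
uniformly on the ball, where $\tau$ is a uniform sign vector.

For a given $\sigma$, take $b$ near $ta$ with $t=\min(\operatorname{artanh}\sqrt q,\Lambda)$. This gives
$$N^{-1}\log\pi(\sigma)\ge-\log2+I(\sqrt q)+\varphi-o(1),$$
where
$$\varphi=\log\cosh t-\mathrm E\log\cosh(ta\cdot\tau).$$
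Here $\varphi\ge0$, since $y\mapsto\log\cosh(t\sqrt y)$ is concave.

Both $\pi$ and $\Pi$ are independent of $X$. By Lemma 3.1, whp
$$\sum_\sigma\pi(\sigma)\,w(\sigma-\Pi\sigma)\,e^{-NG(1-q)}\le e^{o(N)}.$$
Gibbs' inequality therefore gives
$$H(P_*)\le\mathrm E_*\big[-\log\pi(\sigma)-\log w(\sigma-\Pi\sigma)+NG(1-q)\big]+o(N).$$
By (1), the second moment matrix of $\sigma-\Pi\sigma$ is $(1-\varepsilon+o(1))(1-\Pi)C(1-\Pi)$. Thus
$$-\mathrm E_*\log w(\sigma-\Pi\sigma)=\tfrac12\log\det C+\tfrac12(1-\varepsilon)N+o(N).$$
Using (7) and $G(1)=-\frac12$, we obtain
$$H(P_*)\le L(J_0)+N\,\mathrm E_*[g(q)-\varphi]-\tfrac12\varepsilon N+o(N).\tag{21}$$

*Comparison.* By (1), $\mathrm E_*q=\varepsilon+o(1)$. So (20) and (21) imply
$$\mathrm E_*\big[\kappa q-g(q)+\varphi\big]\le\varepsilon\,o_\varepsilon(1).$$
Consider the probability measure $q\,dP_*/\mathrm E_*q$. Under it, the nonnegative variables $\kappa-g(q)/q$ and $\varphi$ tend to zero in mean. By Lemma 2.1, $q\to y_*$ in probability.

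For $t$ in a compact subset of $(0,\infty)$, strict concavity shows that $\varphi\to0$ forces $(a\cdot\tau)^2\to1$ in probability over $\tau$. The moments of $a\cdot\tau$ are uniformly bounded, so $\mathrm E(a\cdot\tau)^4=3-2\sum a_\nu^4\to1$. Hence $\max|a_\nu|\to1$.

Under this measure, then, one overlap is close to $\pm m_*$ and the others have negligible sum of squares. In terms of $P_*$, for every fixed $\delta'>0$,
$$\sum_\nu\mathrm E_*\big[\rho_\nu^2;\ \big||\rho_\nu|-m_*\big|>\delta'\big]\le\varepsilon\,o_\varepsilon(1).$$
Markov's inequality gives the second assertion. Letting $\delta'\to0$ also gives
$$\sum_\nu\big|\mathrm E_*\rho_\nu^2-m_*^2p_\nu\big|\le\varepsilon\,o_\varepsilon(1).$$
Finally, (1) gives $\mathrm E_*\rho_\nu^2\ge d_\nu/p$ for each $\nu$, and $\sum_\nu\mathrm E_*\rho_\nu^2=\varepsilon+o(1)$. So $\sum_\nu|\mathrm E_*\rho_\nu^2-d_\nu/p|=o(1)$, which proves the first assertion. □

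Since $m_*<1$, the machine emits imperfect copies more often than it was shown the originals. The overlap vanishes continuously at the threshold. Indeed, as $\alpha\uparrow2$ we have $a_1\sim(2-\alpha)/9$ and $a_2\to-2/135$ in the proof of Lemma 2.1, so that
$$m_*^2\sim\tfrac{45}8(2-\alpha).$$

Letting $\varepsilon\to0$ slowly in Theorem 6.1, and combining it with Theorem 5.1, gives the capacity.

**Corollary 6.2** *For strong patterns of total degree $o(N)$, the critical load for equilibrium recall is exactly $2$. If $1<\alpha<2$, there is a sequence $d=o(N)$ for which whp a single random pattern of degree $d$ is recalled with overlap $\pm m_*+o(1)$ and probability $(1+o(1))d/(pm_*^2)$. If $\alpha\ge2$, then for every choice of total degree $o(N)$, any fixed positive overlap with a given pattern has exponentially small probability.* □

## 7 Conclusion

We have determined the load at which repetition stops producing recall in a fully visible Boltzmann machine trained by maximum likelihood, when the repetitions form a small share of the data. The Hebbian capacity grows without bound with the degree. The capacity of the trained machine is instead capped at two random patterns per neuron. Below this load we have found both the accuracy and the frequency of recall, for any number $o(N)$ of random strong patterns.

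Theorem 6.1 allows degrees that grow arbitrarily slowly, provided there are enough strong patterns. It does not give the threshold for a single pattern of fixed degree, which would require entropy estimates finer than $o(N)$. Our results also concern equilibrium only, and do not address metastable states reached from a cue. These questions remain open, as do the corresponding ones for low neural activity and for machines with hidden units.
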